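\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eD}{e_{\mathrm{DCM}}}

\title{Exponentially Long Transients of Weakly Noisy Quenches in Random\\ $d$-Regular $k$-XOR-SAT, for All but Finitely Many $d\ge3$, $k\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quench of a $k$-XOR-SAT instance, all variables that belong to more violated than satisfied constraints flip at once. From simulations on random $d$-regular $k$-uniform hypergraphs, Maier, Behrens and Zdeborov\'a concluded that the quench converges in logarithmic time for even $d$, but wanders near zero energy for an exponential time for odd $d$ and $k\ge4$.
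We prove the exponential law when each flip is skipped with a fixed, sufficiently small probability $\eta>0$, which can be arbitrarily close to zero. The proof covers all odd $d\ge3$ and $k\ge4$ except five pairs. It also covers all but finitely many pairs with \emph{even} $d\ge4$ and $k\ge4$.
The noise may vanish as a small negative power of the size $n$, and the transient still lasts at least $\exp(\sqrt n)$ steps. For such noise, and outside a possibly larger finite set of pairs, the energy follows the noiseless dynamical cavity prediction during all these steps. The transient length at exactly $\eta=0$ remains open.
\end{abstract}

\section{Introduction}

The dynamical cavity method (DCM) describes a local process on a large sparse random graph through the law of its trajectories on a tree~\cite{NB,KM}. For a fixed number of steps this description is rigorous~\cite{KM,LRW}, as is its counterpart for dense systems~\cite{DGPZ}. The backtracking version of the method~\cite{BHZ} gives access to attractors that are reached quickly. Neither version says what happens on time scales much longer than the diameter of the graph.

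Maier, Behrens and Zdeborov\'a~\cite{MBZ} met this obstacle when they extended both methods to hypergraphs. They asked how long the synchronous greedy quench for $k$-XOR-SAT takes to converge, and which energy it reaches. For even degree $d$ they report logarithmic transients for every $k$. For odd $d$ and $k\ge4$ they report chaotic transients of exponential length, based on simulations of small instances with $d=3$. On graphs ($k=2$) the dynamics has a Lyapunov function~\cite{GO}, which rules out such transients.

Related effects are known elsewhere. Macready, Siapas and Kauffman~\cite{MSK} observed that local search abruptly becomes no better than random search when too many variables move in parallel. Regnault~\cite{Reg} proved a transition in the degree of synchrony for a one-dimensional automaton. Derrida and Pomeau~\cite{DP} predicted the chaotic phase of directed Boolean networks, and exponential persistence of activity was proved for a monotone contact process that approximates it~\cite{CD,MV}. The quench is not monotone, and each interaction acts in both directions. It is also the parallel decoder of Sipser and Spielman~\cite{SS}, whose analysis concerns initial states close to a solution. We know of no earlier superlogarithmic lower bound on its transient from a random start, with or without weak noise.

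In this work we prove the exponential law for the quench in which every flip is skipped with a small probability $\eta$. This perturbation does not change the fixed points. We need one scalar inequality between $d$ and $k$, condition~\eqref{eq:crit} below. It holds in the whole range of odd $d\ge3$ and $k\ge4$, except for five pairs. It also holds for all but finitely many pairs with even $d\ge4$ and $k\ge4$. Under weak noise, slow convergence is therefore the rule for both parities. Under this condition, and for $n^{-\gamma}\le\eta\le\eta_0$, the energy stays in an explicit window around zero and a positive fraction of the nodes flips at each of the first $\exp(\eta^Cn)$ steps (Theorem~\ref{thm:main}). The cause is synchrony: if most flips are skipped, the same rule finds a fixed point in linear expected time. For all but finitely many pairs with $d\ge3$, $k\ge4$, and for $\eta\to0$ in the above range, we also show that the noiseless DCM gives the energy during all these steps (Theorem~\ref{thm:energy}).

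The noise is far too weak to randomize a constraint directly, so the proof has to show that the dynamics amplifies it. We measure how well a constraint can be predicted from the past of one link. We show that poor predictability is restored $O(\log(1/\eta))$ steps after the entire configuration has been revealed, and that rare regions where it fails shrink. The tree computation can then be restarted exponentially many times on the same hypergraph. This uses $\eta>0$, and we do not obtain the exponential law for the strictly deterministic quench.

Section~\ref{sec:model} defines the process and the condition on $(d,k)$. Section~\ref{sec:method} develops the restart argument, and Section~\ref{sec:results} applies it to the length and the energy of the transient. The appendices verify the condition and prove a memory estimate.

\section{The Quench and its Perturbation}\label{sec:model}

\subsection{Notation}

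\paragraph{Hypergraphs.}
Fix $d,k\ge3$. Let $G$ be a $d$-regular $k$-uniform hypergraph with $n$ nodes $i,j,\dots$ and $m=nd/k$ hyperedges $a,c,\dots$. The set of hyperedges containing $i$ is $\partial i$. We identify $G$ with its bipartite incidence graph and measure distances there. A \textit{vertex} is a node or a hyperedge, and a \textit{link} is a pair $(i,a)$ with $i\in a$.

A \textit{random} $G$ is drawn from the configuration model, conditioned on having no repeated link. This event has probability bounded away from zero. We use only two standard properties, which hold with probability tending to one (w.h.p.).
\begin{itemize}
\item[(G1)] For some $\gamma_0>0$, the ball of radius $\gamma_0\log n$ is a tree around all but $\sqrt n$ vertices.
\item[(G2)] For a given $\varepsilon>0$ and some $\delta_\varepsilon>0$, every set $U$ of at most $\delta_\varepsilon n$ vertices spans at most $(1+\varepsilon)|U|$ links.
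\end{itemize}
Both are first moment bounds. The expected number of cycles of length at most $2\gamma_0\log n+1$ is $n^{O(\gamma_0)}$, and each meets $n^{O(\gamma_0)}$ of the balls. The expected number of sets of size $u$ that violate (G2) is at most $(C_\varepsilon(u/n)^\varepsilon)^u$.

\paragraph{Dynamics.}
Given couplings $J_a=\pm1$ and a configuration $\bx\in\{\pm1\}^n$, put
\[
y_a=J_a\prod_{i\in a}x_i,\qquad e(\bx)=-\frac1m\sum_a y_a .
\]
The constraint $a$ is satisfied if $y_a=1$, and $e$ is the energy. Time is written as a superscript. With $s_i^t=x_i^tx_i^{t+1}$, which equals $-1$ when $i$ flips, we have
\begin{equation}\label{eq:update}
y_a^{t+1}=y_a^t\prod_{i\in a}s_i^t .
\end{equation}
A \textit{rule} is a symmetric function $g:\{\pm1\}^d\to[-1,1]$. Given the past, the $s_i^t$ are drawn independently with means $g((y_a^t)_{a\in\partial i})$. Thus $\by^t=(y_a^t)_a$ is a Markov chain whose transitions do not depend on $J$. We extend $g$ multilinearly to $[-1,1]^d$, so that $g(z)$ is its mean on independent signs with means $z$.

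\subsection{Synchronous Updates with Skipped Flips}

\paragraph{The update rule.}
A node is \textit{unstable} if $\sum_{a\in\partial i}y_a<0$. The quench flips exactly the unstable nodes, as in~\cite[Appendix~A]{MBZ}. In the \textit{$\eta$-quench}, each of these flips is skipped independently with probability $\eta$. The two rules are
\[
g_0(y)=\begin{cases}+1&\text{if }\sum_ay_a\ge0,\\-1&\text{otherwise,}\end{cases}
\qquad\qquad g_\eta=\eta+(1-\eta)g_0 .
\]
For $0<\eta<1$, the \textit{transient length} $\tau$ is the first time at which no node is unstable.

\paragraph{The condition on $d$ and $k$.}
Define
\[
\varphi_d(z)=g_0(1,z,\dots,z)=2\,\Prob\Big(\mathrm{Bin}\big(d-1,\tfrac{1+z}2\big)\ge\tfrac d2-1\Big)-1 .
\]
For example, $\varphi_3(z)=1-(1-z)^2/2$. Our standing assumption is
\begin{equation}\label{eq:crit}
\varphi_d(b)^{k-1}<b\qquad\text{for some }b\in(0,1).
\end{equation}
Fix such a $b$. For $\alpha\in(0,\frac14]$ and $z\in[0,1]^{d-1}$, put
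\[
\Phi(z)=\alpha+(1-\alpha)g_0(1,z),\qquad \phi=\Phi(b,\dots,b),\qquad b_1=\phi^{k-1}.
\]
We fix $\alpha$ so small that $\phi^k<b\,\varphi_d(b)$. Since $\varphi_d(b)\le\phi<1$, this gives $b_1<b$.

\paragraph{Admissible rules.}
We call a rule $g$
\begin{itemize}
\item \textit{admissible} if $|g(\pm1,z)|\le\Phi(|z_1|,\dots,|z_{d-1}|)$ for all $z\in[-1,1]^{d-1}$;
\item \textit{$\eta$-noisy} if for each $y=\pm1$ there is $z\in\{\pm1\}^{d-1}$ with $g(y,z)^2\le1-\eta$.
\end{itemize}
The function $g_0$ is nondecreasing and satisfies $g_0(-y)\ge-g_0(y)$. Hence $|g_0(\pm1,z)|\le g_0(1,|z|)$. It follows that $\Phi$ is multilinear and nondecreasing with values in $[\alpha,1]$, and that $g_\eta$ is admissible for $0\le\eta\le\alpha$. It is also $\eta$-noisy, as $z=(-1,\dots,-1)$ shows. Both properties survive multiplication of the rule by a number in $[0,1]$.

\section{Restarting the Dynamical Cavity Method}\label{sec:method}

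\subsection{Predictions on the Tree}

Run the chain $\by^t$ with an admissible rule on the infinite $(d,k)$-biregular tree. The initial values are independent, and may be deterministic. Each node makes its decisions with its own sequence of independent uniform variables.

Removing a link $(i,a)$ leaves two \textit{branches}. The branch $a\to i$ contains $a$ and points to $i$. The branch $i\to a$ contains $i$ and points to $a$. Let $W_f$ be the collection of initial values and uniform variables in a branch $f$. Define the \textit{histories} and \textit{predictions}
\begin{align*}
H^t_{a\to i}&=(y_a^0,\dots,y_a^{t-1};\,s_i^0,\dots,s_i^{t-1}), & M^t_{a\to i}&=\E[y_a^t\mid H^t_{a\to i}],\\
H^t_{i\to a}&=(y_a^0,\dots,y_a^{t};\,s_i^0,\dots,s_i^{t-1}), & M^t_{i\to a}&=\E[s_i^t\mid H^t_{i\to a}].
\end{align*}
The sign predicted by $M_f^t$ is a function of $(W_f,H_f^t)$. So are all values $y_c^u$ with $c$ in $f$ and $u\le t$. The next lemma is the conditional independence behind the DCM; compare~\cite{KM,LRW}.

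\begin{lemma}\label{lem:markov}
Let $f$ range over the branches pointing to a vertex $v$. Given all the histories $H_f^t$, the $W_f$ are independent, and each has the same law as given $H_f^t$ alone. This law depends only on $H_f^t$ and on the initial law inside $f$.
\end{lemma}

\begin{proof}
Each branch receives one sequence from $v$ and returns the other sequence of its history. By induction on time, the histories take prescribed values if and only if two things happen. First, each branch returns its prescribed output when fed its prescribed input. Second, $v$ produces its prescribed sequence when fed these outputs. The first condition is one event for each $W_f$, and the second involves only the randomness at $v$. We are thus conditioning a product measure on a product event. The same argument across a single link gives the same event for $W_f$.
\end{proof}

Conditioning on all histories around $i$, or around $a$, now gives
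\begin{align}
M^t_{i\to a}&=\E\Big[g\big(y_a^t,(M^t_{c\to i})_{c\in\partial i\setminus a}\big)\,\Big|\,H^t_{i\to a}\Big],\label{eq:node}\\
M^{t+1}_{a\to i}&=y_a^ts_i^t\;\E\Big[\prod_{j\in a\setminus i}M^t_{j\to a}\,\Big|\,H^{t+1}_{a\to i}\Big],\label{eq:edge}\\
\E\, y_a^{t+1}&=\E\Big[y_a^t\prod_{j\in a}M^t_{j\to a}\Big],\qquad\qquad \E\, s_i^t=\E\, M^t_{i\to a}.\label{eq:obs}
\end{align}

\paragraph{A closed inequality.}
We call the branches of type $a\to i$ \textit{arrows}. The \textit{children} of $a\to i$ are the $D=(d-1)(k-1)$ arrows $c\to j$ with $j\in a\setminus i$ and $c\in\partial j\setminus a$. Every arrow is also a child of exactly $D$ arrows. For an arrow $f$, let $\beta_f^t$ be the maximum of $|M_f^t|$ over all histories of positive probability. By \eqref{eq:node} and~\eqref{eq:edge},
\begin{equation}\label{eq:sup}
|M^t_{i\to a}|\le\Phi\big((\beta^t_{c\to i})_{c\in\partial i\setminus a}\big),
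\qquad
\beta^{t+1}_{a\to i}\le\prod_{j\in a\setminus i}\Phi\big((\beta^t_{c\to j})_{c\in\partial j\setminus a}\big).
\end{equation}
An arrow $f$ is \textit{bad} at time $t$ if $\beta_f^t>b$. It is \textit{$r$-clean} at time $t\ge r$ if neither $f$ nor any of its descendants of generation at most $r$ is bad at any time in $[t-r,t]$.

Since $b_1<b$, an arrow that is bad at time $t+1$ has a child that is bad at time $t$. For uniform initial values all $\beta_f^0$ vanish, so \emph{no arrow is ever bad}. For a deterministic initial state $\by$ we write $\beta_f^t(\by)$. This number depends only on the values of $\by$ within distance $2t$ of the hyperedge of $f$.

\subsection{Recovery after Revealing the Configuration}

A restart at time $T$ treats $\by^T$ as deterministic, and $\beta_f^0(\by^T)=1$. Inequality~\eqref{eq:sup} is then useless, because $\Phi(1,\dots,1)=1$. The following lemma shows that the bound $b$ nevertheless comes back.

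\begin{lemma}\label{lem:restart}
There is a constant $C_0$ with the following property. Let $0<\eta\le\frac14$, and let $L\ge C_0\log(1/\eta)$ be even. Let the rule $g$ be admissible and $\eta$-noisy, with $|g|\le1-2\zeta$ for some $\zeta>0$. If the arrow $f$ is $L$-clean at time $T+L$, then
\[
\Prob\big(\beta_f^L(\by^T)>b\big)\le\zeta^{-2L}\,(b_1/b)^p,\qquad p=1+(1-\alpha)^{-L/2}.
\]
\end{lemma}

\begin{proof}
For $t\ge T$ and a branch $h$, define $N_h^t$ like $M_h^t$, but conditioning on $\by^T$ in addition to $H_h^t$. By the Markov property in time, $N_h^t$ is the prediction at time $t-T$ of the process started from $\by^T$. So the $N$'s satisfy \eqref{eq:node} and~\eqref{eq:edge} with $\by^T$ added to the conditioning.

By the last sentence of Lemma~\ref{lem:markov}, $N_h^t$ depends on $\by^T$ only through its restriction to $h$. It is therefore a function of $(W_h,H_h^t)$. Consequently, given the histories around a vertex, the incoming $N$'s are independent, and $\E[N_h^t\mid H_h^t]=M_h^t$. For $\nu>1$ put
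\[
\|N_h^t\|_\nu=\max\ \E\big[|N_h^t|^\nu\mid H_h^t\big]^{1/\nu},
\]
where the maximum is over histories of positive probability. Jensen's inequality and the conditional independence give
\begin{equation}\label{eq:norms}
\|N^{t+1}_{a\to i}\|_\nu\le\prod_{j\in a\setminus i}\|N^t_{j\to a}\|_\nu,
\qquad
\|N^t_{i\to a}\|_\nu^\nu\le\max\ \E\,|g(y,Z)|^\nu .
\end{equation}
Here $Z=(Z_c)_{c\in\partial i\setminus a}$ has independent coordinates, and $Z_c$ has the law of $N^t_{c\to i}$ given a value of its history. The maximum is over these values and over $y=\pm1$. Whenever we use \eqref{eq:norms} below, cleanness ensures that $\mu_c:=\E Z_c\in[-b,b]$.

\textit{Step 1: the noise enters.} At $t=T$ the $Z_c$ are signs, and each sign pattern has probability at least $\rho=((1-b)/2)^{d-1}$. Since $g$ is $\eta$-noisy, $\|N^T_{i\to a}\|_2^2\le1-\rho\eta$.

\textit{Step 2: it is amplified.} This step plays the role of the overlap map of~\cite{DP}. Suppose that $\E Z_c^2\le q$ for all $c$, with $q\in[b^2,1]$. Expand $g(y,z)=\sum_S\lambda_S\prod_{c\in S}(z_c-\mu_c)$ over subsets $S$ of the coordinates. Then
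\begin{equation}\label{eq:parseval}
\E\,g(y,Z)^2=\sum_S\lambda_S^2\prod_{c\in S}\mathrm{Var}\,Z_c\le P(q):=\sum_S\lambda_S^2\prod_{c\in S}(q-\mu_c^2).
\end{equation}
As a polynomial in $q-b^2$, $P$ has nonnegative coefficients, so it is convex on $[b^2,1]$. The identity in \eqref{eq:parseval}, applied to variables with values $\pm b$ and means $\mu_c$, gives $P(b^2)\le\phi^2$. With values $\pm1$ it gives $P(1)\le1$. Hence $P(q)\le\Lambda(q)$, where $\Lambda$ is affine with $\Lambda(b^2)=\phi^2$ and $\Lambda(1)=1$. The convex function $\Lambda^{k-1}$ lies below its chord:
\[
\Lambda(q)^{k-1}\le1-\kappa(1-q),\qquad \kappa=\frac{1-b_1^2}{1-b^2}>1 .
\]
By Step 1, \eqref{eq:norms} and induction on $u\ge1$, every descendant $h$ of $f$ of generation $L-u$ satisfies
\[
\|N_h^{T+u}\|_2^2\le\max\{b^2,\ 1-\kappa^{u-1}\rho\eta\}.
\]
For large $C_0$ the right side equals $b^2$ at $u=L/2$.

\textit{Step 3: the exponent grows.} Let $\nu>1$ and $\nu'-1=(\nu-1)/(1-\alpha)$. As a function of one coordinate $z\in[0,1]$, $\Phi$ has the form $A+Bz$ with $A\ge\alpha$, $B\ge0$ and $A+B\le1$. We claim that $w\mapsto(A+Bw^{1/\nu})^{\nu'}$ is concave on $[0,1]$. Its derivative is a nonnegative multiple of $(A+Bz)^{\nu'-1}z^{1-\nu}$, where $z=w^{1/\nu}$. This is nonincreasing in $z$, because
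\[
(\nu'-1)\frac{Bz}{A+Bz}\le(\nu'-1)(1-\alpha)=\nu-1 .
\]
Suppose now that $\E|Z_c|^\nu\le b^\nu$ for all $c$. Jensen's inequality, applied to one coordinate at a time, gives $\E\,\Phi(|Z|)^{\nu'}\le\phi^{\nu'}$. So if all children of an arrow have $\|N^t\|_\nu\le b$, then by \eqref{eq:norms} the arrow has $\|N^{t+1}\|_{\nu'}\le b_1<b$. We start from $\nu=2$ at $u=L/2$ and repeat this $L/2$ times. The result is $\E|N_f^{T+L}|^p\le b_1^p$.

\textit{Step 4: from typical histories to all histories.} Write $f=a\to i$. Given the whole past, the pair $(s_i^t,y_a^{t+1})$ takes each value with probability at least $\zeta^2$. Indeed, by \eqref{eq:update} it suffices to prescribe the decisions of $i$ and of one other node of $a$. So every possible history of the restarted process up to time $L$ has probability at least $\zeta^{2L}$. On the event $\beta_f^L(\by^T)>b$ we therefore have $\E[|N_f^{T+L}|^p\mid\by^T]\ge\zeta^{2L}b^p$. Markov's inequality concludes the proof.
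\end{proof}

\subsection{Erosion of the Bad Arrows}

Every restart leaves a few bad arrows, and these must not accumulate. Given a state $\by$ on $G$, lift it to the universal covering tree and run the tree process from the lift, with independent randomness at all nodes of the tree. All lifts of an arrow of $G$ have the same value of $\beta^t$. This defines $\beta_f^t(\by)$ for all $nd$ arrows of $G$, and \eqref{eq:sup} holds on $G$ whether or not there are short cycles. Let $B_t(\by)$ be the set of arrows of $G$ that are bad at time $t$.

\begin{lemma}\label{lem:erosion}
There are $\varepsilon,\delta>0$ and an integer $R$ such that the following holds if $G$ satisfies \textup{(G2)} with this $\varepsilon$. For every admissible rule, every $\by$ and every $t$,
\[
|B_t(\by)|\le\delta n\quad\Longrightarrow\quad|B_{t+R}(\by)|\le\tfrac12|B_t(\by)| .
\]
\end{lemma}

\begin{proof}
A \textit{chain} of length $r$ from $f_0\in B_u$ is a sequence $f_0,\dots,f_r$ in which $f_l\in B_{u-l}$ is a child of $f_{l-1}$. Every chain can be continued down to time $0$. A chain $a\to i,\ c\to j,\dots$ traces the non-backtracking walk $i,a,j,c,\dots$.

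\textit{Chains must branch.} If an arrow has exactly one bad child, with value $z$, then its own value is at most $\chi(z)=\phi^{k-2}\Phi(z,b,\dots,b)$. The map $\chi$ is affine with slope in $[0,1)$, and $\chi(b)<b$. So for some $\ell$, its $\ell$-th iterate sends $1$ below $b$. It follows that every arrow of $B_u$, $u\ge\ell$, starts at least two chains of length $\ell$. By iteration it starts at least $2^Q$ chains of length $Q\ell$, if $u\ge Q\ell$. Choose $Q$ with $D^\ell2^{1-Q}\le\frac14$, and put $R=Q\ell$.

\textit{An orientation.} Let $U$ be the set of vertices within distance $2R+1$ of the links of $B_t$. It contains all chains of length $R$ from $B_{t+R}$. We have $|U|\le C_R|B_t|$, where $C_R$ denotes a large enough constant depending only on $R,d,k$. With $\delta=\delta_\varepsilon/C_R$, property (G2) applies to each component of the graph induced on $U$. We can thus delete at most $\varepsilon|U|$ links so that each component has at most one cycle. Orient the remaining links so that each vertex has at most one outgoing link. Call a step along the orientation \textit{upward}, and a step against it \textit{downward}. A non-backtracking walk on these links that steps downward once continues downward. A downward walk is determined by its length and its last vertex.

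\textit{Counting.} At most $C_R\,\varepsilon|U|$ arrows of $B_{t+R}$ start a chain of length $R$ that uses a deleted link. Let $f$ be any other arrow of $B_{t+R}$. Two of its chains of length $\ell$ separate at some vertex, and at least one of them leaves that vertex downward. This chain ends in an arrow $f'\in B_{t+R-\ell}$, all of whose chains of length $R-\ell$ are downward walks. There are at least $2^{Q-1}$ such chains, and they end in $B_t$. Distinct downward walks of equal length have distinct ends, so there are at most $2^{1-Q}|B_t|$ possible arrows $f'$. Each comes from at most $D^\ell$ arrows $f$. Hence
\[
|B_{t+R}|\le\big(D^\ell2^{1-Q}+C_R^2\,\varepsilon\big)|B_t|,
\]
and we take $\varepsilon=1/(4C_R^2)$.
\end{proof}

\subsection{Renewal on Random Hypergraphs}\label{sec:renewal}

Let $G$ satisfy (G1) and (G2), with $n$ large. Let $g$ be admissible and $\eta$-noisy, where $n^{-\gamma}\le\eta\le\alpha$. Put
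\[
L=2\lceil C_1\log(1/\eta)\rceil,\qquad T=KL,\qquad \zeta=\exp(-L^2),\qquad \hat g=(1-2\zeta)g .
\]
We first choose an integer $K$, then a large $C_1\ge C_0$, and then a small $\gamma$. The constants in $O(\cdot)$ do not depend on $C_1$, $\eta$ or $n$, and $L$ can be made as large as we wish through $C_1$. The process on $G$ uses the rule $g$. The comparison process on the tree, which defines the sets $B_t$, uses $\hat g$.

\paragraph{Safe states.}
A state $\by$ is \textit{safe} if $|B_L(\by)|\le\delta n$. We consider two ways to start. In a \textit{safe start}, $\by^0$ is a fixed safe state and the tree process starts from its lift. In a \textit{uniform start}, $\bx^0$ is uniform and the tree process starts from independent uniform signs.

For a safe start, Lemma~\ref{lem:erosion} and the bound $|B_{t+1}|\le D|B_t|$ give $|B_t|\le D^R2^{-\lfloor(t-L)/R\rfloor}\delta n$ for $t\ge L$. So $\bigcup_{t\ge T}B_t$ has $O(2^{-(K-1)L/R}n)$ elements. Call a link \textit{remote} if its distance from this union exceeds $2L+4$. Each arrow is within that distance of at most $(dk)^{2L+6}$ links, so we can fix $K$ such that
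\begin{equation}\label{eq:remote}
\text{all but a fraction }2^{-L}\text{ of the links are remote.}
\end{equation}
If $(i,a)$ is remote, all arrows pointing to $i$ are $L$-clean at every time $t\ge T+L$. For a uniform start there are no bad arrows at any time, and every link counts as remote.

\begin{proposition}\label{prop:renewal}
Let $I=[2T,3T)$ for a safe start and $I=[0,3T)$ for a uniform start. There is a constant $C$ such that, with probability at least $1-\exp(-3\eta^Cn)$:
\begin{itemize}
\item[(i)] $\by^T$ is safe;
\item[(ii)] for all $t\in I$, $|e(\bx^t)|\le b\,\varphi_d(b)$ and at least $(1-\varphi_d(b))n/3$ nodes flip at time $t$;
\item[(iii)] for all $t\in I$, $e(\bx^t)=-\frac1m\sum_a\E_{\rm tree}\,y_a^t+O(2^{-L})$.
\end{itemize}
The constant $\gamma$ can be chosen so that $\eta^Cn\ge\sqrt n$.
\end{proposition}

\begin{proof}
Consider an average, over all links, of $[-1,1]$-valued functions of the trajectory up to time $3T$ within distance $2L+2$ of the link. We compare it with the corresponding average of tree expectations.

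For small $\gamma$, (G1) shows that the ball of radius $10T$ is a tree around all but a fraction $2^{-L}$ of the links. For a uniform start, the values $y_a^0$ in the interior of such a ball are independent and uniform, whatever $J$ is. This is because every nonempty finite set of hyperedges of a tree covers some node exactly once. Each decision under $g$ can be coupled with the decision under $\hat g$ with error probability at most $\zeta$. So, around such a link, the two processes agree in the relevant region except with probability $\zeta\exp(O(L))\le2^{-L}$. The expectation of our average is therefore within $O(2^{-L})$ of its tree value.

The average is a function of $n$ independent variables, namely the uniform variables of each node together with its initial value. Changing one of them changes the average by at most $\exp(O(L))/n$. By the bounded differences inequality~\cite{McD}, a deviation of $2^{-L}$ from the mean has probability at most $2\exp(-n\exp(-O(L)))$.

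We apply this to at most $6T+1$ averages. The first is the fraction of arrows in $B_L(\by^T)$. By Lemma~\ref{lem:restart}, on the tree the arrow of a remote link lies in this set with probability at most
\[
\exp\big(2L^3-(1-\alpha)^{-L/2}\log(b/b_1)\big)\le2^{-L}.
\]
With \eqref{eq:remote} we get $|B_L(\by^T)|=O(2^{-L})n\le\delta n$, which is (i).

The other averages are those of $y_a^t$ and $s_i^t$ for $t\in I$. They give (iii). For a remote link, \eqref{eq:obs} and~\eqref{eq:sup} yield $|\E_{\rm tree}\,y_a^t|\le\phi^k$ and $\E_{\rm tree}\,s_i^t\le\phi$. Now $\phi^k<b\,\varphi_d(b)$ and $(1-\phi)/2\ge\frac38(1-\varphi_d(b))$, so (ii) follows for large $L$.

Finally, $\exp(-O(L))\ge4\eta^C$ for a large enough $C$. Taking $\gamma\le1/(2C)$ gives $\eta^Cn\ge\sqrt n$. Since $10T\le\gamma_0\log n$, the union bound gives the stated probability.
\end{proof}

\section{Application to the Transients of the Quench}\label{sec:results}

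\subsection{Range of Parameters}

Table~\ref{tab:range} lists pairs that satisfy~\eqref{eq:crit}; the verification is in Appendix~\ref{app:crit}. Among odd $d\ge3$ and $k\ge4$, it leaves out only
\[
(d,k)=(3,4),\ (3,5),\ (5,4),\ (7,4),\ (9,4).
\]
Among even $d\ge4$ and $k\ge4$, it leaves out finitely many pairs. These include $d=4$ with $k\le6$, where the simulations of~\cite{MBZ} converge quickly.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
$d$ & $k$ & Classification in~\cite{MBZ}, $\eta=0$ & Proved here, small fixed $\eta>0$\\
\midrule
odd, $\ge3$ & $\ge6$ & exponential & $\exp(\Theta(n))$\\
odd, $\ge5$ & $\ge5$ & exponential & $\exp(\Theta(n))$\\
odd, $\ge11$ & $\ge4$ & exponential & $\exp(\Theta(n))$\\
\midrule
even, $\ge4$ & $\ge13$ & logarithmic & $\exp(\Theta(n))$\\
even, $\ge190$ & $\ge4$ & logarithmic & $\exp(\Theta(n))$\\
\bottomrule
\end{tabular}
\caption{\textbf{Transient lengths for parameters that satisfy~\eqref{eq:crit}.} The classification in~\cite{MBZ} extrapolates from simulations at small parameter values.}
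\label{tab:range}
\end{table}

\subsection{Length of the Transient}

\begin{theorem}\label{thm:main}
Let $d,k\ge3$ and $b\in(0,1)$ satisfy $\varphi_d(b)^{k-1}<b$. There are $\eta_0,\gamma,C>0$ such that w.h.p.\ a random $d$-regular $k$-uniform hypergraph has the following property, for all couplings $J$ and all $\eta\in[n^{-\gamma},\eta_0]$. With probability at least $1-\exp(-\eta^Cn)$, the $\eta$-quench from a uniform configuration satisfies
\[
|e(\bx^t)|\le b\,\varphi_d(b)
\quad\text{and}\quad
\frac1n\,\#\{i:x_i^{t+1}\ne x_i^t\}\ge\frac{1-\varphi_d(b)}3
\qquad\text{for all }t\le\exp(\eta^Cn).
\]
On this event $\tau>\exp(\eta^Cn)\ge\exp(\sqrt n)$. For every fixed $\eta\in(0,\eta_0]$, w.h.p.\ $\tau=\exp(\Theta(n))$.
\end{theorem}

\begin{proof}
Take $\eta_0=\alpha$ and $g=g_\eta$. Apply Proposition~\ref{prop:renewal} to the uniform start at time $0$. By the Markov property, apply it again at the times $T,2T,\dots$, as long as the state is safe. The first application covers $[0,3T)$, and the one at time $lT$ covers $[(l+2)T,(l+3)T)$. A union bound over at most $\exp(\eta^Cn)+1$ applications proves the displayed bounds. Only unstable nodes flip, which gives the lower bound on $\tau$. The upper bound follows from part (a) of the next proposition and Markov's inequality.
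\end{proof}

\begin{proposition}\label{prop:upper}
On every $d$-regular $k$-uniform hypergraph, and from every initial configuration:
\begin{itemize}
\item[(a)] $\E\tau\le m\,\eta^{-d^2n}$ if $0<\eta\le\frac12$;
\item[(b)] $\E\tau\le2m/(1-\eta)$ if $0<1-\eta\le1/(2dk)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u\ge1$ be the current number of unstable nodes, and $V\le m$ the number of violated constraints.

(a) Choose at least $u/(dk)$ unstable nodes, no two in a common hyperedge. With probability at least $\eta^u$ exactly these nodes flip, and $V$ drops by at least their number. Repeating this reaches a fixed point within $m$ steps, and the values of $u$ along the way sum to at most $dkm=d^2n$. So each block of $m$ steps ends in a fixed point with probability at least $\eta^{d^2n}$.

(b) Let $F$ be the set of nodes that flip, and put $r_a=|F\cap a|$. The change of $V$ is
\[
\sum_{a:\ r_a\text{ odd}}y_a\le\sum_ar_ay_a+\sum_ar_a(r_a-1)\le-|F|+\sum_ar_a(r_a-1).
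\]
Its mean is at most $-(1-\eta)u+(1-\eta)^2\,udk\le-(1-\eta)/2$. Optional stopping gives the claim.
\end{proof}

\paragraph{Synchrony causes the slowdown.}
Under~\eqref{eq:crit}, the same greedy rule on the same instance needs $O(n)$ steps when few nodes move at once, and $\exp(\Theta(n))$ steps when almost all of them do. This establishes, for this model, the two regimes of parallel search described in~\cite{MSK}. We do not show that a single threshold separates them.

\subsection{Energy along the Transient}

Let $\eD(t)=-\E\,y_a^t$ for the \emph{noiseless} quench on the tree, with uniform initial values. This is the limit of the energy at a fixed time as $n\to\infty$, which the forward DCM computes.

\paragraph{The noiseless DCM does not relax.}
Assume~\eqref{eq:crit}. The rule $g_0$ is admissible for arbitrarily small $\alpha$, and no arrow is ever bad. By \eqref{eq:obs} and~\eqref{eq:sup}, $|\eD(t)|\le\varphi_d(b)^k$ for all $t$. Moreover, given its own earlier flips, a node flips with a probability between $(1-\varphi_d(b))/2$ and $(1+\varphi_d(b))/2$. So almost surely no node of the tree becomes periodic. This applies to the even rows of Table~\ref{tab:range} as well.

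For $(d,k)=(3,7)$ one can take $b=0.02$, and Theorem~\ref{thm:main} gives $|e|\le0.0104$ for exponentially long times. The DCM value reported in~\cite{MBZ} after a few steps is $-0.007853$. When $d+k$ is large enough, we can identify the energy exactly.

\begin{lemma}\label{lem:memory}
For all but finitely many pairs with $d\ge3$ and $k\ge4$, one can choose $b$ and $\alpha$ as in Section~\ref{sec:model} so that the following holds. Consider two tree processes with the same admissible rule, each with independent initial values. Suppose that all arrows pointing to $i$ are $r$-clean at time $t$ in the first, and all arrows pointing to $i'$ are $r$-clean at time $t'$ in the second. Then $|\E\,y_a^t-\E'y_{a'}^{t'}|\le2^{-r}$ for $a\in\partial i$ and $a'\in\partial i'$.
\end{lemma}

The proof is in Appendix~\ref{app:memory}.

\begin{theorem}\label{thm:energy}
For all but finitely many pairs with $d\ge3$ and $k\ge4$, the limit $e_\infty=\lim_t\eD(t)$ exists and $|\eD(t)-e_\infty|\le2^{-t}$. Moreover, there are $\gamma,C>0$ with the following property. If $\eta=\eta_n\to0$ and $\eta_n\ge n^{-\gamma}$, then the $\eta$-quench from a uniform configuration on a random hypergraph satisfies
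\[
\max_{t\le\exp(\eta^Cn)}\big|e(\bx^t)-\eD(t)\big|\longrightarrow0\qquad\text{in probability,}
\]
and $\eta^Cn\ge\sqrt n$.
\end{theorem}

\begin{proof}
For an admissible rule $g$, let $e_g(t)=-\E\,y_a^t$ on the tree with uniform initial values. All arrows are then $r$-clean at all times $t\ge r$. By Lemma~\ref{lem:memory},
\begin{equation}\label{eq:cauchy}
|e_g(t)-e_g(t')|\le2^{-\min(t,t')} .
\end{equation}
The case $g=g_0$ is the first claim.

Now take $g=g_\eta$ in Section~\ref{sec:renewal}, and use the successive applications of Proposition~\ref{prop:renewal} from the proof of Theorem~\ref{thm:main}. For $t<3T$, part (iii) gives $e(\bx^t)=e_{\hat g}(t)+O(2^{-L})$. A later time $t$ is covered by a safe start. On remote links, Lemma~\ref{lem:memory} with $r=L$ compares the tree process from that start with the uniform tree process at time $t$. By \eqref{eq:remote} and (iii), the same estimate follows.

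As $\eta\to0$, we have $L\to\infty$ and $\hat g\to g_0$. For fixed $t$, $e_g(t)$ is a polynomial in the values of $g$, so $e_{\hat g}(t)\to\eD(t)$. By \eqref{eq:cauchy} this convergence is uniform in $t$.
\end{proof}

\section{Conclusion}

For all but finitely many pairs with $d\ge3$ and $k\ge4$, the quench with any sufficiently small fixed skipping probability has a transient of length $\exp(\Theta(n))$ on random regular hypergraphs. For this perturbed process, the result confirms the exponential law that~\cite{MBZ} found for odd degrees, up to five pairs. It also shows that the fast convergence seen there for even degrees and $k\ge4$ is confined to finitely many pairs once weak noise is present. The proof extends a finite-time cavity computation to exponential times by restarting it.

The main open case is $\eta=0$ on a finite hypergraph, where a revealed configuration determines the whole future and Lemma~\ref{lem:restart} has no analogue. Condition~\eqref{eq:crit} guards against the worst history of every link, and we do not expect it to be necessary. Averaging over histories might reach the five remaining odd pairs, and also $k=3$ at large degree, for which we have no result.

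\appendix

\section{Verification of the Condition on \texorpdfstring{$d$ and $k$}{d and k}}\label{app:crit}

Put $r=\lfloor d/2\rfloor$ and $\sigma_r=\binom{2r}r4^{-r}\le(\pi r)^{-1/2}$. With $l=\lceil d/2\rceil-2$, differentiating the binomial tail gives
\[
\varphi_d'(z)=(d-1)\binom{d-2}{l}2^{2-d}(1+z)^l(1-z)^{d-2-l}\le\varphi_d'(0)(1-z)\qquad(0\le z\le1).
\]
Hence
\begin{equation}\label{eq:tangent}
\varphi_d(z)\le A\big(1+B(z-z^2/2)\big),\qquad
(A,B)=\begin{cases}(\sigma_r,\ 2r)&d\text{ odd},\\(2\sigma_r,\ r-1)&d\text{ even},\end{cases}
\end{equation}
where $A=\varphi_d(0)$ and $AB=\varphi_d'(0)$. For $k\ge4$, take $b=1/(B(k-2))$ and drop the quadratic term. We see that \eqref{eq:crit} holds if
\[
BA^{k-1}<\vartheta_k:=\frac{(k-2)^{k-2}}{(k-1)^{k-1}} .
\]
Condition~\eqref{eq:crit} is preserved when $k$ increases. Also, $r\sigma_r^3$ decreases in $r\ge1$, since the ratio of consecutive terms is $(2r+1)^3/(8r(r+1)^2)<1$. So $r\sigma_r^{k-1}$ decreases for every $k\ge4$, and the following checks suffice.
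\begin{itemize}
\item Odd $d\ge3$, $k=6$: $2(1/2)^5=0.0625<0.08<\vartheta_6$.
\item Odd $d\ge5$, $k=5$: $4(3/8)^4<0.08<\vartheta_5$.
\item Odd $d\ge13$, $k=4$: $12(231/1024)^3<0.14<\vartheta_4=4/27$.
\item $d=11$, $k=4$: \eqref{eq:tangent} with $A=63/256$ and $B=10$ gives $\varphi_{11}(0.05)<0.367$, and $0.367^3<0.05$.
\item $d=4$, $k=13$: $(3/4)^{12}<0.0317<0.0319<\vartheta_{13}$.
\item Even $d\ge6$, $k=13$: $BA^{12}\le3(5/8)^{12}<0.011<\vartheta_{13}$.
\item Even $d\ge190$, $k=4$: $BA^3\le8\pi^{-3/2}\,95^{-1/2}<0.148<\vartheta_4$.
\end{itemize}

\section{Loss of Memory}\label{app:memory}

We prove Lemma~\ref{lem:memory} with a sequential coupling of the kind used for chains with long memory in~\cite{BFG}. Put $\omega_r=2^{-r}(r+1)^{-2}$. Then
\[
\omega_r\le8\omega_{r+1},\qquad\sum_{l\ge r}\omega_l\le2\omega_r,\qquad\sum_{l=0}^{r-1}\omega_l\,\omega_{r-1-l}\le14\,\omega_r .
\]
The last bound follows from $(xy)^{-2}\le2(x^{-2}+y^{-2})/(x+y)^2$ and $4\pi^2/6<7$.

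\begin{lemma}\label{lem:coupling}
Let $\xi=(\xi_0,\dots,\xi_{r-1})$ take values in a finite alphabet, with law proportional to $\prod_uK_u(\xi_0,\dots,\xi_u)\,O_u(\xi_u)$, where $K_u>0$ and $O_u\ge0$. Let $\xi'$ have a law of the same form, with factors $K_u'$ and the same $O_u$. Let $F,F'$ be real functions, and let $\theta\le1/112$. Suppose that, for sequences of positive weight,
\begin{itemize}
\item $|\log K_u-\log K_u'|\le\theta\omega_l$ whenever they agree in positions $u-l,\dots,u$, for $0\le l\le u$;
\item $|F-F'|\le\omega_l$ whenever they agree in the last $l$ positions, for $0\le l\le r$.
\end{itemize}
Then $|\E F(\xi)-\E F'(\xi')|\le2\omega_r$.
\end{lemma}

\begin{proof}
Given the earlier positions, the law of $\xi_u$ is proportional to the sum of $\prod_{v\ge u}K_vO_v$ over the later positions. Suppose that the two pasts agree in their last $l$ positions. Then corresponding terms of the two sums differ by a factor of at most $\exp(2\theta\omega_l)$. The two conditional laws are therefore within $4\theta\omega_l$ in total variation.

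Couple the positions one by one optimally, and put $\Delta_u=\Prob(\xi_u\ne\xi_u')$. Splitting according to the last disagreement before $u$ gives
\[
\Delta_u\le4\theta\Big(\omega_u+\sum_{l<u}\Delta_{u-1-l}\,\omega_l\Big).
\]
By induction $\Delta_u\le8\theta\omega_u$, since $112\theta\le1$. The same splitting gives $\E|F-F'|\le\omega_r+\sum_{l<r}\Delta_{r-1-l}\,\omega_l\le2\omega_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
\textit{Parameters.} Let $A=\varphi_d(0)$, so that $A\le3/4$ and $A=O(d^{-1/2})$. Take $b=2A^{k-1}$. For $k\ge4$, both $kdb$ and $k\sqrt d\,A^{k-2}$ are at most an absolute constant times $k(3/4)^kd^{-1/2}$. This tends to zero as $d+k\to\infty$. After discarding finitely many pairs, we may assume that both are below $10^{-4}$. By \eqref{eq:tangent}, $\varphi_d(b)\le A(1+db)$. Hence $\varphi_d(b)^{k-1}\le A^{k-1}\exp(kdb)<b$, which is~\eqref{eq:crit}. For small $\alpha$ we also have $\phi\le4/5$ and $\phi^{k-2}\le b/A=2A^{k-2}$.

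\textit{The induction.} Call the branch $i\to a$ $r$-clean at time $t$ if all arrows $c\to i$ with $c\ne a$ are. Compare two branches of the same type, one in each process, both $r$-clean at their respective times. Suppose that their histories agree in the last $r$ time steps, and, for the type $i\to a$, also in the current value of $y_a$. We claim that their predictions differ by at most
\begin{equation}\label{eq:var}
2b\,\omega_r\quad\text{for the type }a\to i,\qquad\qquad 8\sqrt d\,b\,\omega_r\quad\text{for the type }i\to a .
\end{equation}
The first bound is trivial for $r=0$. Note that a branch that is $r$-clean at time $t$ is $l$-clean at time $t-r+u$ whenever $l\le u\le r$.

\textit{Node step.} Assume the first bound up to $r$. In \eqref{eq:node}, condition further on arbitrary possible values of the $y_c$, $c\ne a$, before time $t-r$. Let $\xi_u=(y_c^{t-r+u})_{c\ne a}$. By Lemma~\ref{lem:markov} and the chain rule, the conditional law of $\xi$ has the form required in Lemma~\ref{lem:coupling}, with
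\[
K_u=\prod_{c\ne a}(1+y_cM_{c\to i}),\qquad O_u=1+s_i\,g(y_a,\xi_u),
\]
where all quantities are taken at time $t-r+u$. The factors $O_u$ are the same in both processes. The condition on $K_u$ holds with $\theta=4db$.

The terms with $|S|=1$ in the bound $P(1)\le1$ after \eqref{eq:parseval} give $\sum_c(1-z_c^2)(\partial_cg)^2\le1$. Hence $\sum_c|\partial_cg|\le2\sqrt d$ on $[-b,b]^{d-1}$. So the integrand of \eqref{eq:node}, divided by $4\sqrt d\,b$, satisfies the condition on $F$. Lemma~\ref{lem:coupling} gives the second bound in \eqref{eq:var} at $r$.

\textit{Hyperedge step.} Assume the second bound up to $r$, and let $a\to i$ be $(r+1)$-clean at time $t+1$. The branches $j\to a$, $j\ne i$, are then $r$-clean at time $t$. In \eqref{eq:edge}, condition further on the $s_j$, $j\ne i$, before time $t-r$, and let $\xi_u=(s_j^{t-r+u})_{j\ne i}$. Now $K_u=\prod_{j\ne i}(1+s_jM_{j\to a})$, and $O_u$ is the indicator of \eqref{eq:update} at time $t-r+u$. This indicator is the same in both processes when the histories agree in the last $r+1$ steps, and so is the prefactor $y_a^ts_i^t$. Since $|M_{j\to a}|\le\phi\le4/5$, we can take $\theta=40k\sqrt d\,b$. The two products in \eqref{eq:edge} differ by at most $k\phi^{k-2}\cdot8\sqrt d\,b\,\omega_l$ when the last $l$ positions agree. So the predictions differ by at most
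\[
16k\sqrt d\,\phi^{k-2}\,b\,\omega_r\le256\,k\sqrt d\,A^{k-2}\,b\,\omega_{r+1}\le2b\,\omega_{r+1}.
\]
This completes the proof of~\eqref{eq:var}.

\textit{The mean of $y_a^t$.} Condition on the history of the link $(i,a)$ before time $t-r$, and let $\xi_u=(y_a^{t-r+u},s_i^{t-r+u})$. Apply Lemma~\ref{lem:coupling} with
\[
K_u=(1+y_aM_{a\to i})(1+s_iM_{i\to a}),\qquad O_u=1,\qquad F=M^t_{a\to i}/(2b),
\]
and with $\theta=4b+40\sqrt d\,b$. It gives $|\E\,y_a^t-\E'y_{a'}^{t'}|\le4b\,\omega_r\le2^{-r}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{NB} I.~Neri and D.~Boll\'e. The cavity approach to parallel dynamics of Ising spins on a graph. \textit{J. Stat. Mech.}, P08009, 2009.
\bibitem{KM} Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method. \textit{Ann. Appl. Probab.} 21, 2011.
\bibitem{LRW} D.~Lacker, K.~Ramanan and R.~Wu. Marginal dynamics of probabilistic cellular automata on trees. arXiv:2510.22533, 2025.
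\bibitem{DGPZ} Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.
\bibitem{BHZ} F.~Behrens, B.~Hudcov\'a and L.~Zdeborov\'a. Backtracking dynamical cavity method. \textit{Phys. Rev. X} 13, 031021, 2023.
\bibitem{MBZ} A.~Maier, F.~Behrens and L.~Zdeborov\'a. Dynamical cavity method for hypergraphs and its application to quenches in the $k$-XOR-SAT problem. arXiv:2412.14794, 2024.
\bibitem{GO} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \textit{Discrete Math.} 30, 1980.
\bibitem{MSK} W.~G.~Macready, A.~G.~Siapas and S.~A.~Kauffman. Criticality and parallelism in combinatorial optimization. \textit{Science} 271, 1996.
\bibitem{Reg} D.~Regnault. Proof of a phase transition in probabilistic cellular automata. In \textit{Developments in Language Theory}, 2013.
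\bibitem{DP} B.~Derrida and Y.~Pomeau. Random networks of automata: a simple annealed approximation. \textit{Europhys. Lett.} 1, 1986.
\bibitem{CD} S.~Chatterjee and R.~Durrett. Persistence of activity in threshold contact processes, an ``annealed approximation'' of random Boolean networks. arXiv:0911.5339, 2009.
\bibitem{MV} T.~Mountford and D.~Valesin. Supercriticality of annealed approximations of Boolean networks. arXiv:1007.0862, 2010.
\bibitem{SS} M.~Sipser and D.~A.~Spielman. Expander codes. \textit{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \textit{Surveys in Combinatorics}, 1989.
\bibitem{BFG} X.~Bressaud, R.~Fern\'andez and A.~Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \textit{Electron. J. Probab.} 4, 1999.
\end{thebibliography}

\end{document}
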